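```latex
\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\SY}{\mathcal{S}_Y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\tr}{tr}

\title{Estimation of causal dose-response functions\\ under data fusion with unknown alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data fusion estimators of a causal dose-response function must be told which
sources share the outcome mechanism of the target population. We determine, up
to logarithmic factors, the minimax risk when this is unknown. The data are a
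trusted sample of size $n_0$ and $k$ external i.i.d.\ samples of size $n\ge2$.
An unknown subset, making up at least a fixed fraction of the sources, is
aligned and jointly covers the doses and covariates. Every source has its own
unknown covariate distribution and dose assignment. Outcomes and design
densities are bounded, the target regression is $\beta$-H\"older in the
$d$-dimensional dose, and the trusted and aligned design densities are
Lipschitz in the dose and have smoothness above $r/2$ in the $r$ covariates. The
minimax integrated squared error is then the smaller of the target-only rate
$n_0^{-2\beta/(2\beta+d)}$ and
\[
(nk)^{-\frac{2\beta}{2\beta+d}}+n_0^{-1}+(n^2k)^{-\frac{2\beta}{4\beta+d}}
+\min\bigl\{n_0^{-1/2},\,(n^2n_0)^{-1/3}\bigr\}.
\]
The last two terms are the cost of not knowing the alignment. This risk can be
polynomially smaller than $1/n$, the barrier familiar from learning with
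corrupted batches. The estimator that attains it does not identify the aligned
sources or estimate any external propensity score, and it needs no smoothness
of the outcome regression in the covariates.
\end{abstract}

\section{Introduction}

A causal dose-response function (CDRF) records the mean outcome that a
population would have if all its members received a given level of a continuous
exposure. Within one population, it can be estimated by doubly robust regression
\citep{kennedy,bonvini} or by two-stage kernel ridge regression \citep{kim}. One
study is often too small for this purpose, which makes it attractive to borrow
from other hospitals, registries or trials.

Data fusion provides a framework for such borrowing
\citep{bareinboim,li,graham}. \citet{lim} brought it to CDRFs. They derived a
Neyman-orthogonal loss for partially aligned sources and gave conditions under
which fusion improves on every estimator that uses only target data.
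\citet{cheng} studied a related problem with one labelled source and a sample of
target covariates. In both papers the analyst knows which sources share the
outcome mechanism of the target. This is the first caveat that \citet{lim}
attach to their method. It is hardest to justify when there are many small
sources, none of which can be checked on its own.

Sources of unknown quality have been studied in other estimation problems.
\citet{chen} and \citet{chakraborty} analyzed adaptation to unknown source bias
for finite-dimensional parameters, and \citet{hanneke} showed that adaptation
can fail in multitask classification. \citet{duan} and \citet{tian} allowed a
fraction of outlying tasks. \citet{charikar} proposed combining untrusted data
with a small verified sample. \citet{qiao} showed that, if a constant fraction
of batches of size $n$ is corrupted, an error of order $n^{-1/2}$ remains
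however many batches are collected. Structured contamination can permit
consistency, but for Gaussian mean shifts the error decreases only
logarithmically in the number of observations \citep{kotekal,diakonikolas}.

The closest methods come from mixed linear regression. \citet{kong} estimated a
subspace from pairs of observations within batches and then compared batches by
quadratic statistics. \citet{jain} placed these two steps inside gradient
descent. They allowed heterogeneous designs, arbitrary outlying components and
one trusted batch. Their guarantee of error $\varepsilon$ requires some external
batches of size at least of order $\varepsilon^{-2}$, so it does not go below
squared error $1/n$ either. A CDRF raises the further difficulty of confounding.
The usual correction uses a density ratio, which cannot be learned within a
small source and cannot be pooled over the aligned sources without knowing which
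they are.

We study the CDRF with $k$ external i.i.d.\ samples of common size $n\ge2$, a
fixed but unidentified fraction of which is aligned. Our results hold under the
boundedness, coverage and smoothness assumptions in
Conditions~\ref{cond:target} and~\ref{cond:fusion}. The first is constructive.
\begin{enumerate}
\item We give an estimator that attains the rate in the abstract up to
logarithmic factors. It adapts to approximate alignment, and it retains the
target-only rate, up to logarithmic factors, if no source is aligned.
\end{enumerate}
It descends in a weak norm in which multiplication by a smooth positive density
is coercive, which removes the need for external density ratios. It also
alternates the two steps of \citet{kong} and \citet{jain} until the dimension
stabilizes, which produces the term $(n^2n_0)^{-1/3}$. The remaining results
show that this term, and all the others, are intrinsic.
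\begin{enumerate}[resume]
\item We prove a lower bound that matches up to logarithmic factors, for every
fixed aligned fraction below one.
\item We determine when knowing the alignment changes the exponent of the risk.
We also show that the gain below $1/n$ is lost if misaligned sources may have
dependent outcomes, and that sources of size one give no gain in rate.
\end{enumerate}

\section{Data Fusion Framework and Estimation Algorithm}

\subsection{Statistical Setting and Parameter of Interest}

An observation consists of covariates $X\in\mathcal X=[0,1]^r$, an exposure
$A\in\mathcal A=[0,1]^d$ and an outcome $Y\in[-1,1]$, where $r,d\ge1$. We
observe $n_0$ i.i.d.\ draws from the target distribution $P_0$, called the
trusted sample. For each $s\in[k]$ we also observe $n$ i.i.d.\ draws from a
distribution $P_s$. All samples are independent. Write $p_s$ for the Lebesgue
density of $(X,A)$ under $P_s$, and let $m_s(x,a)=\E_{P_s}[Y\mid X=x,A=a]$ and
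$m=m_0$. Under consistency, positivity and no unmeasured confounding in the
target population, the CDRF is
\[
\theta_0(a)=\int m(x,a)\,q(x)\,dx,\qquad q(x):=\int p_0(x,a)\,da .
\]
The risk of an estimator is $\E\|\widehat\theta-\theta_0\|_2^2$, with
$\|\cdot\|_2$ the Lebesgue $L^2$ norm.

The H\"older norm $\|f\|_{C^\beta}$ is the maximum of the supremum norms of the
derivatives of order at most $\lceil\beta\rceil-1$ and the
$(\beta-\lceil\beta\rceil+1)$-H\"older constants of the highest of them. Fix
$\beta>0$, $\gamma>r/2$, $B\ge2$ and $\alpha\in(0,1)$. Call a density $p$
\emph{regular} if $\|p(\cdot,a)\|_{C^\gamma}\le B$ for every $a$ and
$p(x,\cdot)$ is $B$-Lipschitz for every $x$.

\begin{condition}[Target Distribution]\label{cond:target}
The density $p_0$ is regular, $p_0\ge1/B$, and $\|m(x,\cdot)\|_{C^\beta}\le B$
for every $x$.
\end{condition}

\begin{condition}[Unknown Alignment]\label{cond:fusion}
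We have $p_s\le B$ for all $s\in[k]$. For some $h\ge0$, there is a set
$\SY\subseteq[k]$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item (Alignment) $\|m_s-m\|_2\le h$ for $s\in\SY$.
\item (Joint coverage) $k^{-1}\sum_{s\in\SY}p_s\ge\alpha$ on
$\mathcal X\times\mathcal A$.
\item (Regular designs) $p_s$ is regular for $s\in\SY$.
\end{enumerate}
\end{condition}

Exact alignment is the case $h=0$. Part (b) plays the role of the pooled overlap
condition of \citet{lim}. It allows a single source to miss some doses or
covariate values, and for uniform designs it says that $|\SY|\ge\alpha k$. The
regressions of the sources outside $\SY$ are arbitrary. No source has to share
the target's covariate distribution, and $m$ need only be measurable in $x$.

Let $\mathcal P(h)$ be the set of all $(P_0,\dots,P_k)$ satisfying both
conditions, and let
\[
\mathfrak R(h):=\inf_{\widehat\theta}\ \sup_{\mathcal P(h)}\
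\E\|\widehat\theta-\theta_0\|_2^2 .
\]
The estimator is given neither $\SY$ nor any $p_s$. Put $N=n_0+nk$,
$L=\log(eN)$ and $\ell=\log(ek)$. Constants, including those implicit in
$\lesssim$, depend only on $(r,d,\beta,\gamma,B,\alpha)$.

\subsection{Derivation of a Score without Density Ratios}

For a working regression $f$, the residuals of an exactly aligned source
estimate $p_s(m-f)$. Inverse weighting would remove the factor $p_s$. We keep
it, and choose a norm in which $p_s(m-f)$, averaged over $\SY$, still points in
the direction of $m-f$. The $L^2$ norm has this property, but $m$ cannot be
estimated uniformly in $L^2$. We use a dual Sobolev norm in $x$, which is a
maximum mean discrepancy \citep{gretton}.

Fix a noninteger $\sigma$ and a number $\gamma'$ with
$r/2<\sigma<\gamma'<\min\{\gamma,\lceil\sigma\rceil\}$, and let
$\sigma_0=\lfloor\sigma\rfloor$. For $w$ in the Sobolev space
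$W=H^\sigma(\mathcal X)$, define
\[
\mathfrak Dw(x,x')=\left(\frac{\partial^\iota w(x)-\partial^\iota w(x')}
{|x-x'|^{r/2+\sigma-\sigma_0}}\right)_{|\iota|=\sigma_0},
\qquad \|w\|_W^2=\|w\|_2^2+\vartheta\|\mathfrak Dw\|_2^2 ,
\]
where $\vartheta>0$ is a small constant. For $v\in L^2(\mathcal X)$, let
$Rv\in W$ be the solution of $\ip{Rv}{w}_W=\int vw$ for all $w\in W$. For
functions of $(x,a)$, apply $R$ at each $a$ and set
\[
\ip{u}{v}_*:=\iint u\,Rv\,dx\,da=\int\ip{Ru(\cdot,a)}{Rv(\cdot,a)}_W\,da .
\]
Then $\|Rv\|_2\le\|v\|_*\le\|v\|_2$. The following is an inequality of
G{\aa}rding type.

\begin{lemma}[Properties of the Weak Norm]\label{lem:weak}
If $\vartheta$ is a small enough constant, the following hold for all
$v\in L^2(\mathcal X\times\mathcal A)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\|pv\|_*\lesssim\sup_a\|p(\cdot,a)\|_{C^{\gamma'}}\|v\|_*$ for every
measurable $p$.
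\item If $p\ge\alpha/2$ and $\sup_a\|p(\cdot,a)\|_{C^\gamma}\le B$, then
$\ip{pv}{v}_*\ge(\alpha/4)\|v\|_*^2$.
\item Under Condition~\ref{cond:target},
$\|\int v(x,\cdot)q(x)\,dx\|_2\lesssim\|v\|_*$.
\end{enumerate}
\end{lemma}

By part (c), it suffices to estimate $m$ in $\|\cdot\|_*$. Divide $\mathcal X$
into cubes of side $1/N$ and $\mathcal A$ into $D=2^{jd}$ equal cubes. Let
$H(D)$ be the space of functions that, on each product of two such cubes, are
constant in $x$ and polynomial of degree at most $\lceil\beta\rceil-1$ in $a$.
These spaces are nested. We write $\Pi_V$ for the projection onto a subspace $V$
that is orthogonal for $\ip{\cdot}{\cdot}_*$. Given $f\in H(D)$, the
\emph{score} of an observation is the element $\xi\in H(D)$ defined by
\begin{equation}\label{eq:score}
\ip{\xi}{v}_*=\{Y-f(X,A)\}\,(Rv)(X,A),\qquad v\in H(D).
\end{equation}
Its mean in source $s$ is $g_s=\Pi_{H(D)}\{p_s(m_s-f)\}$.

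\begin{lemma}[Approximation and Score Bounds]\label{lem:score}
There are constants $C_0,C_1\ge1$ with the following properties. Under
Condition~\ref{cond:target}, the convex set
$K(D)=\{f\in H(D):\|f\|_\infty\le C_0\}$ contains a function $m^D$ with
\begin{equation}\label{eq:approx}
\|m-m^D\|_*\le C_0(D^{-\beta/d}+N^{-1/2}).
\end{equation}
If $f\in K(D)$ and $p_s\le B$, then the score in source $s$ satisfies
\begin{equation}\label{eq:moments}
\|g_s\|_*\le C_1,\qquad \|\xi\|_*^2\le C_1D,\qquad
\E\ip{\xi}{v}_*^2\le C_1\|v\|_*^2\quad(v\in H(D)).
\end{equation}
\end{lemma}

The size of the score thus depends on the resolution in the dose only. Enlarge
$C_1$ so that $\|pv\|_*\le(C_1-B)\|v\|_*$ whenever
$\sup_a\|p(\cdot,a)\|_{C^\gamma}\le B$.

\subsection{Estimation Algorithms}

Let $c_1=\alpha/(64C_1)$ and $\kappa=c_1^2/8$. The estimator runs for
$T=\lceil L/\kappa\rceil$ rounds. Round $t$ aims to reduce the error from
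$\varepsilon_t=(1-\kappa)^t$ to $\varepsilon_{t+1}$. It works in $H(D_t)$, where
$D_t$ is the smallest resolution with
$C_0D_t^{-\beta/d}\le\kappa\varepsilon_t/2$. Hence
$D_t\lesssim\varepsilon_t^{-d/\beta}$ and $\log\dim H(D_T)\lesssim L$.

Put $J=\lceil24L\rceil$. The median $\med$ of $J$ points in a normed space is
the point among them that is the center of the smallest ball containing more
than half of them \citep{hsu}. Let $I_*=\lceil\log_2\dim H(D_T)\rceil$ and
$n_*=TI_*(2J+2)\lesssim L^3$. Round $t$ uses a group $\mathcal G_t$ of $k'$
sources, whose observations are divided into blocks of size $\nu$. No block is
used twice. There are two schemes.
\begin{itemize}
\item \emph{Large sources} ($n\ge n_*$). Take $\mathcal G_t=[k]$, $k'=k$,
$\nu=\lfloor n/n_*\rfloor$ and $I=I_*$.
\item \emph{Small sources} ($2\le n<n_*$). Draw disjoint groups $\mathcal G_t$
of size $k'=\lfloor k/T\rfloor$ uniformly at random, and take $\nu=1$ and $I=1$.
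\end{itemize}
We write $\bar\xi_s$ and $\bar\xi_s'$ for the mean scores of two fresh blocks
from source $s$.

Algorithm~\ref{alg:sub} uses the external data to propose a low-dimensional
space of directions. Alternating outlier removal with a spectral reduction of
dimension is an idea of \citet{lai}. Here both operations use products of
independent blocks, as in \citet{kong} and \citet{jain}.

\begin{algorithm}[ht]
\caption{Search for a subspace using the external sources}\label{alg:sub}
\begin{algorithmic}[1]
\State \textbf{Input:} a resolution $D$, an accuracy $\varepsilon$, and scores
from $k'$ sources. If $k'=0$, return $\{0\}$.
\State Set $V=H(D)$ and $\tau=\kappa^2\varepsilon^2/(2I)$.
\For{$i=1,\dots,I$}
\State \textbf{Screening.} For small sources, retain all sources. For large
sources, retain $s$ if the median of $J$ independent copies of
$\ip{\Pi_V\bar\xi_s}{\Pi_V\bar\xi_s'}_*$ is at most
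\[
2C_1^2\varepsilon^2+42C_1\sqrt{\min\{D,\dim V\}}\big/\nu .
\]
\State \textbf{Reduction.} Using fresh blocks, let $\widehat\Sigma$ be the
symmetric part of
\[
\frac1{k'}\sum_{s\text{ retained}}\Pi_V\bar\xi_s\otimes\Pi_V\bar\xi_s' .
\]
Replace $V$ by the span of the eigenvectors of $\widehat\Sigma$ with eigenvalue
above $\tau$.
\EndFor
\State \textbf{Return} $V$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} uses the trusted sample to choose a step within that
space. It needs a pilot $\widehat p_0$ of fixed accuracy only. We take the
member of a fixed finite net of $\{p\text{ regular}:p\ge1/B\}$ that is closest
in supremum norm to a histogram on a fixed grid. The net and the grid are
specified in Appendix~\ref{app:upper}. Below, $\rho=2\beta/(2\beta+d)$ and $C_*$
is a sufficiently large constant.

\begin{algorithm}[ht]
\caption{Estimation of the CDRF with unknown alignment}\label{alg:main}
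\begin{algorithmic}[1]
\State If $n_0<3TJ$, return $0$. Otherwise take three disjoint parts of the
trusted sample, each of size $\lfloor n_0/3\rfloor$. Compute $\widehat p_0$ from
the first part, and form $TJ$ blocks of size $\lfloor n_0/(3TJ)\rfloor$ from the
second. Set $f_0=0$.
\For{$t=0,\dots,T-1$}
\State Define scores by \eqref{eq:score} with $f=f_t$ and $D=D_t$.
\State If $\varepsilon_t^2\ge C_*L^2n_0^{-\rho}$, set $V=H(D_t)$. Otherwise
obtain $V$ from Algorithm~\ref{alg:sub}, applied to $\mathcal G_t$ with
$(D_t,\varepsilon_t)$.
\State Let $u$ be the median of the means of $\Pi_V\xi/\widehat p_0(X,A)$ over
$J$ fresh trusted blocks. Let $u_t$ be its projection onto the ball
$\{\|v\|_*\le\varepsilon_t\}$.
\State Let $f_{t+1}$ be the point of $K(D_t)$ closest to $f_t+u_t$ in
$\|\cdot\|_*$.
\EndFor
\State \textbf{Return} $\widehat\theta(a)$, the average of $f_T(X_i,a)$ over the
third part of the trusted sample.
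\end{algorithmic}
\end{algorithm}

\section{Risk Guarantees and the Cost of Unknown Alignment}

\subsection{Overview}

Define $\rho'=2\beta/(4\beta+d)$ and
\begin{equation}\label{eq:rate}
\Delta=\min\bigl\{n_0^{-1/2},(n^2n_0)^{-1/3}\bigr\},\qquad
\psi(h)=\min\Bigl\{n_0^{-\rho},\
h^2+(nk)^{-\rho}+n_0^{-1}+(n^2k)^{-\rho'}+\Delta\Bigr\}.
\end{equation}
Theorems~\ref{thm:upper} and~\ref{thm:lower} together show that, for all
$n_0,k\ge1$, $n\ge2$ and $h\ge0$,
\[
\ell^{-2}\,\psi(h)\ \lesssim\ \mathfrak R(h)\ \lesssim\ L^7\,\psi(h).
\]

The two terms caused by unknown alignment have different origins. Misaligned
sources can cancel the average signal of the aligned ones. The signal must then
be found in second moments, which costs $(n^2k)^{-\rho'}$. They can also imitate
that signal in many directions at once. At accuracy $\varepsilon\le n^{-1/2}$,
the number of such directions is about
\[
M(\varepsilon)=\min\{\varepsilon^{-2},(n\varepsilon^2)^{-2}\}.
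\]
The trusted sample has to resolve them, and solving
$M(\varepsilon)/n_0=\varepsilon^2$ gives $\varepsilon^2=\Delta$. This term
depends on neither the smoothness nor the dimensions.

\subsection{Risk Bound}

The first lemma shows that Algorithm~\ref{alg:sub} leaves at most
$M(\varepsilon)$ directions, up to logarithmic factors. It applies when
$\varepsilon$ is far below the noise level of any one source.

\begin{lemma}[Dimension of the Proposed Subspace]\label{lem:sub}
Let $D\le D_T$. Suppose that the scores supplied to Algorithm~\ref{alg:sub}
satisfy \eqref{eq:moments}, and that $\|g_s\|_*\le C_1\varepsilon$ for all $s$
in a subset $\mathcal S$ of the $k'$ sources. Let
$\bar g=(k')^{-1}\sum_{s\in\mathcal S}g_s$. There is a constant $C_2$ such that,
if
\begin{equation}\label{eq:noise}
\tau\ge C_2L^3\Bigl(\frac{\sqrt{D/k'}}{\nu}+\frac{D}{k'\nu}\Bigr),
\end{equation}
then, with probability $1-O(LN^{-2})$,
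\[
\|\bar g-\Pi_V\bar g\|_*\le\kappa\varepsilon
\qquad\text{and}\qquad
\dim V\lesssim I\varepsilon^{-2}.
\]
For large sources, on the same event, $\dim V\lesssim I+I^2(\nu\varepsilon^2)^{-2}$.
\end{lemma}

By Lemma~\ref{lem:weak}(b), a space that nearly contains $\bar g$ captures a
fixed fraction of the current error $m-f_t$. Each round therefore contracts the
error, until one of the terms in \eqref{eq:rate} is reached.

\begin{theorem}[Risk Bound for Algorithm~\ref{alg:main}]\label{thm:upper}
Let $n\ge2$, and let $\widehat\theta$ be the output of
Algorithm~\ref{alg:main}, which does not depend on $h$ or $\SY$. Under
Conditions~\ref{cond:target} and~\ref{cond:fusion},
\[
\E\|\widehat\theta-\theta_0\|_2^2\lesssim L^7\psi(h).
\]
Under Condition~\ref{cond:target} alone,
$\E\|\widehat\theta-\theta_0\|_2^2\lesssim L^2n_0^{-\rho}$.
\end{theorem}

\subsection{Minimax Lower Bound and the Value of Knowing the Alignment}

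We next show that about $M(\varepsilon)$ directions can be hidden from all the
external sources together. Let $e_1,\dots,e_M$ be orthonormal functions on
$\mathcal A$ with disjoint supports and $\|e_l\|_\infty\le K\sqrt M$. For
$z\in\mathbb R^M$, put $f_z=\sum_lz_le_l$. If $\|f_z\|_\infty\le1$, let $Q_z$ be
the law under which $(X,A)$ is uniform and $Y\in\{-1,1\}$ has conditional mean
$f_z(A)$.

\begin{lemma}[Hiding a Hypercube]\label{lem:hide}
For every $\eta\in(0,1/2)$ there is $c=c(\eta,K)>0$ with the following property.
If $b>0$ and
\[
Mb^2\le c\,\ell^{-3}\min\bigl\{M^{-1},(n\sqrt M)^{-1}\bigr\},
\]
then there are probability measures $\pi_u$, $u\in\{-b,b\}^M$, on
$\{z:\|f_z\|_\infty\le1\}$ such that $\pi_u(\{u\})\ge1-2\eta$ and any two of the
mixtures $\int Q_z^n\,\pi_u(dz)$ are within $1/(4k)$ in total variation.
\end{lemma}

The proof embeds the point mass at $u$ in a family of product measures whose
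moments are polynomials in one variance parameter. This reduces moment matching
in $M$ dimensions to Chebyshev extrapolation in one dimension, a tool familiar
from functional estimation \citep{wuyang}.

\begin{theorem}[Minimax Lower Bound with Unknown Alignment]\label{thm:lower}
For every fixed $\alpha\in(0,1)$, all $n_0,n,k\ge1$ and all $h\ge0$,
\[
\mathfrak R(h)\gtrsim\min\Bigl\{n_0^{-\rho},\
h^2+(nk)^{-\rho}+n_0^{-1}+(n^2k)^{-\rho'}+\ell^{-2}\Delta\Bigr\}.
\]
Apart from the term $n_0^{-1}$, the bound holds even if all designs are known to
be uniform.
\end{theorem}

For comparison, let $\mathfrak R_{\rm known}$ be the minimax risk over
$\mathcal P(0)$ when the estimator is also given $\SY$.

\begin{theorem}[When Knowledge of the Alignment Matters]\label{thm:known}
For $n\ge2$,
\[
N^{-\rho}+n_0^{-1}\lesssim\mathfrak R_{\rm known}\lesssim L^7(N^{-\rho}+n_0^{-1}).
\]
If $k\le n^{d/(2\beta)}$, $n_0\le n$ or $n_0\ge nk$, then
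$\mathfrak R(0)\lesssim L^7\mathfrak R_{\rm known}$. Conversely, suppose that
$n\to\infty$, $n_0\asymp n^a$ and $k\asymp n^b$, where $b>d/(2\beta)$ and
$1<a<1+b$. Then $\mathfrak R(0)/\mathfrak R_{\rm known}$ grows at least as a
positive power of $n$.
\end{theorem}

As an example, take a Lipschitz curve in one dose ($\beta=d=1$) and
$n\asymp k\asymp n_0^{2/3}$. Up to logarithmic factors, the risk is $n_0^{-6/9}$
without fusion, $n_0^{-7/9}$ with unknown alignment, and $n_0^{-8/9}$ with known
alignment. Here $1/n$ has the order of the target-only rate, so a guarantee that
stops at $1/n$ would show no benefit from fusion.

The rate also gives the smallest useful source size. Suppose that $h=0$ and that
$k$ is a sufficiently large power of $n_0$. If $\beta<d/2$, two observations per
source already improve the target-only exponent. If $\beta\ge d/2$, the exponent
improves exactly when $n$ exceeds $n_0^{(3\rho-1)/2}$ by a power of $n_0$.

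These gains rely on independent replication within the misaligned sources.

\begin{proposition}[Necessity of Independent Replication]\label{prop:dep}
If $n=1$, then $\mathfrak R(0)\gtrsim n_0^{-\rho}$ for every $k$. For general
$n$, enlarge $\mathcal P(0)$ by allowing the outcomes of each source outside
$\SY$ to have any joint law given its design points. The minimax risk is then at
least of order $\min\{n_0^{-\rho},(n\ell)^{-1}\}$.
\end{proposition}

\section{Discussion}

In the model studied here, one need not know which sources are aligned in order
to benefit from them. With few large sources, that knowledge is worth at most
logarithmic factors. With many small sources it can be worth a power of the
sample size, but fusion can still improve on both the target-only rate and
$1/n$. The external sources narrow down the directions in which the current
estimate may be wrong, and the trusted sample chooses among them.

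The results have limitations. The bounds differ by logarithmic factors, which we
have not tried to optimize. The algorithm uses the constants of the model, and
its sample splitting is designed for the proof. We have not evaluated it
numerically. The misaligned regressions in Lemma~\ref{lem:hide} need not lie in
the H\"older ball of the target, so restricting them could lower the risk.

Three questions remain open. The first is the rate when the aligned fraction
tends to zero or the sources differ greatly in size. The second is whether
smoothness of $m$ in the covariates can replace smoothness of the designs. The
third is how to construct confidence sets that adapt to the degree of alignment.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}
\section*{\LARGE Appendices}

\section{Concentration Inequalities}\label{app:tools}

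We use Hoeffding's inequality, with and without replacement, and four other
facts.

\paragraph{Vectors.} If $v_i$ are independent centered vectors in a Hilbert
space and $\|v_i\|\le b_i$, then
$\Pr(\|\sum_iv_i\|\ge y)\le2\exp\{-y^2/(2\sum_ib_i^2)\}$
\citep[Theorem~3.5]{pinelis}.

\paragraph{Matrices.} Let $Z_i$ be independent centered $p\times p$ matrices
with $\|Z_i\|\le b$, and suppose that $\|\sum_i\E Z_iZ_i^\top\|$ and
$\|\sum_i\E Z_i^\top Z_i\|$ are at most $v$. Then
$\Pr(\|\sum_iZ_i\|\ge y)\le2p\exp\{-y^2/(2v+2by/3)\}$
\citep[Theorem~1.6]{tropp}.

\paragraph{Medians.} If $v_1,\dots,v_J$ are independent and
$\E\|v_j-v\|^2\le\delta^2$, then
\begin{equation}\label{eq:med}
\Pr\{\|\med(v_1,\dots,v_J)-v\|>6\delta\}\le e^{-J/8}\le N^{-3}.
\end{equation}
Indeed, by the inequalities of Markov and Hoeffding, more than half of the
points lie within $2\delta$ of $v$, except with probability $e^{-J/8}$. The ball
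defining the median then has radius at most $4\delta$ and contains one of them.

\paragraph{Products.} Let $\varsigma_l$ be independent uniform signs, and let
$\varrho=\prod_l(1+z_l\varsigma_l)$. If $0<y\le1$ and
$\sum_lz_l^2\le\omega\le y/4$, then
\begin{equation}\label{eq:product}
\E(|\varrho-1|-y)_+\le2\exp\{-y^2/(64\omega)\}.
\end{equation}
To see this, note that $|z_l|\le1/2$, so
$|\log\varrho-\sum_lz_l\varsigma_l|\le\omega$. If $|\varrho-1|>y$, then
$|\log\varrho|>y/2$, and hence $|\sum_lz_l\varsigma_l|>y/4$. This has
probability at most $2e^{-y^2/(32\omega)}$. Since
$\E(\varrho-1)^2\le e^\omega-1\le1$, the Cauchy--Schwarz inequality gives
\eqref{eq:product}.

\section{Proofs}

\subsection{Properties of the Weak Norm (Proof of Lemma~\ref{lem:weak})}

\begin{proof}
We use the standard embeddings on a cube \citep[Chapter~1]{grisvard}. For
$0\le t<t'$, the embedding $H^{t'}\subset H^t$ is compact, and $H^\sigma$ embeds
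in the bounded continuous functions because $\sigma>r/2$. Compactness and
Ehrling's lemma give, for every $\delta>0$,
\begin{equation}\label{eq:ehrling}
\|w\|_{H^{\sigma_0}}\le\delta\|\mathfrak Dw\|_2+C_\delta\|w\|_2 .
\end{equation}
In particular, $\|\cdot\|_W$ is equivalent to the usual norm of $H^\sigma$.

Let $p\in C^{\gamma'}(\mathcal X)$. We claim that
\begin{equation}\label{eq:comm}
\|\mathfrak D(pw)(x,x')-p(x)\mathfrak Dw(x,x')\|_2
\le C\|p\|_{C^{\gamma'}}\|w\|_{H^{\sigma_0}},
\end{equation}
with $C$ independent of $\vartheta$. By the Leibniz rule, the numerator on the
left is a linear combination of terms of two kinds:
\[
\partial^{\iota-\iota'}p(x)\{\partial^{\iota'}w(x)-\partial^{\iota'}w(x')\}
\ \ (|\iota'|<\sigma_0),\qquad
\{\partial^{\iota-\iota'}p(x)-\partial^{\iota-\iota'}p(x')\}\partial^{\iota'}w(x')
\ \ (|\iota'|\le\sigma_0).
\]
The first kind is controlled by $H^1\subset H^{\sigma-\sigma_0}$. In the second,
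the difference is at most $C\|p\|_{C^{\gamma'}}|x-x'|^{\gamma'-\sigma_0}$, and
$\int|x-x'|^{2(\gamma'-\sigma)-r}dx$ is bounded uniformly in $x'$. This proves
\eqref{eq:comm}, and hence $\|pw\|_W\lesssim\|p\|_{C^{\gamma'}}\|w\|_W$.

Suppose that $p\ge\alpha/2$ and $\|p\|_{C^\gamma}\le B$. By \eqref{eq:comm},
\eqref{eq:ehrling} and Young's inequality,
\[
\ip{pw}{w}_W\ge\tfrac\alpha2\|w\|_W^2-C\vartheta\|\mathfrak Dw\|_2\|w\|_{H^{\sigma_0}}
\ge\tfrac\alpha2\|w\|_W^2-\tfrac\alpha4\vartheta\|\mathfrak Dw\|_2^2-C'\vartheta\|w\|_2^2,
\]
where $C'$ is independent of $\vartheta$. For $\vartheta\le\alpha/(4C')$, the
right side is at least $(\alpha/4)\|w\|_W^2$.

At each fixed $a$, we have $\|R(pv)\|_W=\sup_{\|w\|_W\le1}\ip{Rv}{pw}_W$ and
$\int pv\,Rv\,dx=\ip{Rv}{pRv}_W$. Integrating over $a$ gives (a) and (b).
Finally, $\|q\|_{C^\gamma}\le B$, so $\|q\|_W\lesssim1$. Part (c) follows from
$\int vq\,dx=\ip{Rv}{q}_W$.
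\end{proof}

\subsection{Approximation and Score Bounds (Proof of Lemma~\ref{lem:score})}

\begin{proof}
Let $\mathsf P_a$ be the $L^2$ projection onto the piecewise polynomials in $a$,
and let $\mathsf P_x$ average over the cubes in $x$. Both are bounded on
$L^\infty$ by a constant. So $m^D=\mathsf P_x\mathsf P_am$ lies in $K(D)$ if
$C_0$ is large. Taylor's theorem gives $\|m-\mathsf P_am\|_2\lesssim D^{-\beta/d}$.
For $w\in W$, summing over the cubes $F$ of side $1/N$,
\[
\|w-\mathsf P_xw\|_2^2\le N^r\sum_F\iint_{F\times F}|w(x)-w(x')|^2
\lesssim\frac1N\iint\frac{|w(x)-w(x')|^2}{|x-x'|^{r+1}}\lesssim\frac{\|w\|_W^2}{N},
\]
since $\sigma>1/2$. As $\mathsf P_x$ is self-adjoint in $L^2$, this gives
$\|v-\mathsf P_xv\|_*\lesssim N^{-1/2}\|v\|_2$. Taking $v=\mathsf P_am$ proves
\eqref{eq:approx}.

For \eqref{eq:moments}, we have $\|g_s\|_*\le\|p_s(m_s-f)\|_2\le B(1+C_0)$ and
\[
\E\ip{\xi}{v}_*^2\le B(1+C_0)^2\|Rv\|_2^2\le B(1+C_0)^2\|v\|_*^2 .
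\]
Write $v=\sum_jv_j(x)\phi_j(a)$, where the $\phi_j$ form an orthonormal basis of
the piecewise polynomials, so that $\sum_j\phi_j(a)^2\lesssim D$. By the Sobolev
embedding,
\[
|Rv(x,a)|^2\lesssim\Bigl\|\sum_j\phi_j(a)Rv_j\Bigr\|_W^2
\lesssim D\sum_j\|Rv_j\|_W^2=D\|v\|_*^2 .
\]
Hence $\|\xi\|_*^2\lesssim D$.
\end{proof}

\subsection{Dimension of the Proposed Subspace (Proof of Lemma~\ref{lem:sub})}

\begin{proof}
We omit the subscript $*$. Consider one iteration and condition on the earlier
ones, so that $V$ is fixed. We may assume that $V\ne\{0\}$. Put
$\tilde g_s=\Pi_Vg_s$ and $\bar M=\min\{D,\dim V\}$.

\paragraph{Step 1. Screening.} By \eqref{eq:moments}, the covariance $\Omega_s$
of $\Pi_V\xi$ satisfies $\|\Omega_s\|\le C_1$ and $\tr\Omega_s\le C_1\bar M$.
The statistic $\ip{\Pi_V\bar\xi_s}{\Pi_V\bar\xi_s'}$ has mean $\|\tilde g_s\|^2$
and variance
\[
\frac{2\ip{\tilde g_s}{\Omega_s\tilde g_s}}{\nu}+\frac{\tr\Omega_s^2}{\nu^2}
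\le\frac{2C_1\|\tilde g_s\|^2}{\nu}+\frac{C_1^2\bar M}{\nu^2}.
\]
By \eqref{eq:med} and Young's inequality, except with probability $N^{-2}$,
every median is within $\|\tilde g_s\|^2/2+42C_1\sqrt{\bar M}/\nu$ of
$\|\tilde g_s\|^2$. On this event all of $\mathcal S$ is retained, and every
retained source satisfies
\begin{equation}\label{eq:kept}
\|\tilde g_s\|^2\lesssim\varepsilon^2+\sqrt{\bar M}/\nu .
\end{equation}
For small sources, $\nu=1$ and $\|\tilde g_s\|\le C_1$. So in both schemes the
retained sources include $\mathcal S$ and satisfy
$\|\tilde g_s\|^2\lesssim\varepsilon^2+D/\nu$.

\paragraph{Step 2. Concentration of $\widehat\Sigma$.} Condition also on the
retained set. Sums below run over this set. Let
$\Sigma=(k')^{-1}\sum_s\tilde g_s\otimes\tilde g_s$. We show that, except with
probability $O(N^{-2})$,
\begin{equation}\label{eq:relative}
|\ip{v}{(\widehat\Sigma-\Sigma)v}|\le\tfrac14\{\ip{v}{\Sigma v}+\tau\|v\|^2\}
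\qquad\text{for all }v\in V.
\end{equation}
Put $\Gamma=(\Sigma+\tau\,\mathrm{Id})^{-1/2}$, $a_s=\Gamma\tilde g_s$ and
$\zeta_s=\Gamma(\Pi_V\bar\xi_s-\tilde g_s)$, and define $\zeta_s'$ in the same
way. Then $\Gamma(\widehat\Sigma-\Sigma)\Gamma$ is the symmetric part of
$\sum_sZ_s$, where
\[
Z_s=(a_s\otimes\zeta_s'+\zeta_s\otimes a_s+\zeta_s\otimes\zeta_s')/k'
\]
are independent and centered. With $y=1/(\nu\tau)$, Step 1 and
\eqref{eq:moments} give
\[
\sum_sa_s\otimes a_s\preceq k'\,\mathrm{Id},\quad
\|a_s\|^2\lesssim L+Dy,\quad
\E\,\zeta_s\otimes\zeta_s\preceq C_1y\,\mathrm{Id},\quad
\E\|\zeta_s\|^2\le C_1Dy .
\]
Condition \eqref{eq:noise} implies that $Dy/k'$ and $(Dy^2/k')^{1/2}$ are at
most $1/(C_2L^3)$. Bounding the three terms of $Z_s$ separately,
\[
\Bigl\|\sum_s\E Z_sZ_s^\top\Bigr\|+\Bigl\|\sum_s\E Z_s^\top Z_s\Bigr\|
\lesssim\frac{Dy+(L+Dy)y+Dy^2}{k'}\lesssim\frac1{C_2L}.
\]

Let $E_s$ be the event that $\|\zeta_s\|^2$ and $\|\zeta_s'\|^2$ are at most
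$CLDy$. By the vector inequality, $\Pr(E_s^c)$ is below any prescribed negative
power of $N$ if $C$ is large. We always have $\|\zeta_s\|^2\lesssim D/\tau\lesssim N$
and $\|a_s\|^2\le k'$, so $\|Z_s\|\lesssim N$. We can therefore choose $C$ so
that $\Pr(\bigcup_sE_s^c)\le N^{-2}$ and $\|\sum_s\E Z_s1_{E_s}\|\le1/8$.
Moreover,
\[
\|Z_s1_{E_s}\|\lesssim\sqrt{LDy/k'}+LDy/k'\lesssim1/(\sqrt{C_2}\,L).
\]
Truncation and centering do not increase the second moment matrices, and
$\log\dim V\lesssim L$. For large $C_2$, the matrix inequality shows that the
centered truncated sum has norm at most $1/8$, except with probability
$N^{-2}$. This proves \eqref{eq:relative}.

\paragraph{Step 3. One reduction.} Let $V'$ be the new space. Summing
\eqref{eq:relative} over an orthonormal eigenbasis of $V'$ gives
$\tau\dim V'\le\frac54\tr\Sigma+\frac14\tau\dim V'$. Hence
\begin{equation}\label{eq:dim}
\dim V'\le2\tr\Sigma/\tau .
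\end{equation}
A unit vector $v\in V\ominus V'$ has $\ip{v}{\widehat\Sigma v}\le\tau$, so
$\ip{v}{\Sigma v}\le2\tau$ by \eqref{eq:relative}. Since $\mathcal S$ is
retained,
\[
\ip{v}{\bar g}^2\le\frac1{k'}\sum_{s\in\mathcal S}\ip{v}{g_s}^2\le2\tau .
\]
Thus $\|\Pi_{V\ominus V'}\bar g\|^2\le2\tau$.

\paragraph{Step 4. Iteration.} The discarded spaces are orthogonal, so the final
space satisfies $\|\bar g-\Pi_V\bar g\|^2\le2I\tau=\kappa^2\varepsilon^2$.
Since $\tr\Sigma\le C_1^2$, inequality \eqref{eq:dim} gives
$\dim V\lesssim I\varepsilon^{-2}$. For large sources, let $M_i$ be the
dimension after iteration $i$. By \eqref{eq:kept} and \eqref{eq:dim},
\[
M_i\le CI\Bigl(1+\frac{\sqrt{M_{i-1}}}{\nu\varepsilon^2}\Bigr)
\le CI+\frac{C^2I^2}{2(\nu\varepsilon^2)^2}+\frac{M_{i-1}}2 .
\]
As $M_0\le2^I$, it follows that $M_I\le1+2CI+C^2I^2(\nu\varepsilon^2)^{-2}$. A
union bound over the $I\lesssim L$ iterations completes the proof.
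\end{proof}

\subsection{Risk Bound for Algorithm~\ref{alg:main} (Proof of Theorem~\ref{thm:upper})}
\label{app:upper}

\begin{proof}
The loss is bounded and $\psi(h)\ge1/n_0$. We may therefore discard events of
probability $O(1/n_0)$, and both claims are trivial if $n_0<3TJ$.

\paragraph{Step 1. The pilot density.} Regular densities are uniformly bounded
and equicontinuous. Given a constant $\delta>0$, a sufficiently fine fixed net
and grid therefore give $\|\widehat p_0-p_0\|_\infty\le\delta$, except with
probability $Ce^{-cn_0}$, by Hoeffding's inequality. On this event
$p_0/\widehat p_0-1$ has supremum norm at most $B\delta$, and its $C^\gamma$
norm in $x$ is bounded by a constant. By interpolation between H\"older norms,
its $C^{\gamma'}$ norm in $x$ is $O(\delta^{1-\gamma'/\gamma})$. By
Lemma~\ref{lem:weak}(a), we can fix $\delta$ so that
\begin{equation}\label{eq:pilot}
\|(p_0/\widehat p_0-1)v\|_*\le\tfrac\kappa2\|v\|_*\qquad\text{for all }v.
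\end{equation}

We show by induction that $\|m-f_t\|_*\le\varepsilon_t$ up to the first $t$ at
which $\varepsilon_t^2<C_*L^7\psi(h)$. This holds at $t=0$. Fix a round with
$\varepsilon_t^2\ge C_*L^7\psi(h)$ and condition on the data used before it.
Write $\varepsilon=\varepsilon_t$, $D=D_t$, $H=H(D)$ and $e=m-f_t$, and suppose
that $\|e\|_*\le\varepsilon$. Since $\varepsilon^2\ge C_*/N$, inequality
\eqref{eq:approx} gives, for large $C_*$,
\begin{equation}\label{eq:bias}
\|e-\Pi_He\|_*\le\|m-m^D\|_*\le\kappa\varepsilon .
\end{equation}
Steps 2 and 3 show that, except with probability $O(LN^{-2})$,
\begin{equation}\label{eq:goal}
\|e-\Pi_Ve\|_*\le(1-4\kappa)\varepsilon,\qquad
L^2\min\{D,\dim V\}/n_0\lesssim\varepsilon^2/C_* .
\end{equation}
Until $C_*$ is fixed in Step 4, implicit constants do not depend on it.

\paragraph{Step 2. Rounds that use only the trusted sample.} Suppose that
$\varepsilon^2\ge C_*L^2n_0^{-\rho}$, so $V=H$. The first part of
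\eqref{eq:goal} follows from \eqref{eq:bias}. The second follows from
$D\lesssim\varepsilon^{-d/\beta}$ and $\varepsilon^{2+d/\beta}\ge C_*L^2/n_0$.

\paragraph{Step 3. Rounds that use the external sources.} In the remaining case
the minimum defining $\psi(h)$ is attained by its second argument. So
$\varepsilon^2$ is at least $C_*L^7$ times each of the five terms in that
argument. In particular $h\le\kappa\varepsilon$ for large $C_*$. Using
$D\lesssim\varepsilon^{-d/\beta}$, we also get
\begin{equation}\label{eq:budget}
\frac{\sqrt{D/k}}{n}+\frac{D}{kn}\lesssim\frac{\varepsilon^2}{C_*L^7}.
\end{equation}
For large sources, $k'=k$, $\nu\gtrsim n/L^3$ and $\tau\gtrsim\varepsilon^2/L$.
For small sources, $n\lesssim L^3$, so \eqref{eq:budget} forces
$k\gtrsim C_*L^4$. Then $k'\gtrsim k/L$, $\nu\gtrsim n/L^3$ and
$\tau\gtrsim\varepsilon^2$. In both cases \eqref{eq:noise} holds for large
$C_*$.

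Let $\mathcal S=\SY\cap\mathcal G_t$ and $\bar p=(k')^{-1}\sum_{s\in\mathcal S}p_s$.
For large sources, $\bar p\ge\alpha$. For small sources, Hoeffding's inequality
without replacement on a fixed finite grid, together with equicontinuity, gives
$\bar p\ge\alpha/2$ everywhere, except with probability
$Ce^{-ck'}\lesssim N^{-2}$. This event concerns only the random groups, on which
we condition from the outset.

For $s\in\mathcal S$, we have
$\|g_s\|_*\le\|p_se\|_*+Bh\le C_1\varepsilon$. Lemma~\ref{lem:sub} therefore
applies. It gives $\|\bar g-\Pi_V\bar g\|_*\le\kappa\varepsilon$ and
\[
\dim V\lesssim\min\bigl\{L\varepsilon^{-2},\ L+L^8(n\varepsilon^2)^{-2}\bigr\}.
\]
For small sources, the second bound follows from $\dim V\lesssim\varepsilon^{-2}$,
$n\lesssim L^3$ and $\varepsilon\le1$. Now $\varepsilon^2\ge C_*L^7/n_0$. Since
$\varepsilon^2\ge C_*L^7\Delta$, we also have either
$\varepsilon^4\ge C_*L^{14}/n_0$ or $\varepsilon^6\ge C_*L^{21}/(n^2n_0)$. The
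second part of \eqref{eq:goal} follows in both cases.

The first part is immediate if $\|e\|_*\le\varepsilon/2$. Otherwise write
$\bar g=\Pi_H(\bar pe+z)$, where $\|z\|_*\le Bh$. By Lemma~\ref{lem:weak}(b) and
\eqref{eq:bias},
\begin{equation}\label{eq:corr}
\ip{\bar g}{e}_*=\ip{\bar pe}{e}_*-\ip{\bar pe}{e-\Pi_He}_*+\ip{z}{\Pi_He}_*
\ge\frac{\alpha\varepsilon^2}{16}-C_1\kappa\varepsilon^2\ge\frac{\alpha\varepsilon^2}{32}.
\end{equation}
Consequently,
\[
C_1\varepsilon\|\Pi_Ve\|_*\ge\ip{\Pi_V\bar g}{e}_*
\ge\alpha\varepsilon^2/32-\kappa\varepsilon^2\ge\alpha\varepsilon^2/64 .
\]
So $\|\Pi_Ve\|_*\ge c_1\varepsilon$, and
$\|e-\Pi_Ve\|_*\le(1-c_1^2)^{1/2}\varepsilon\le(1-4\kappa)\varepsilon$.

\paragraph{Step 4. The update.} The trusted blocks of this round are independent
of $V$. The vector $\Pi_V\xi/\widehat p_0(X,A)$ has mean
$\Pi_V\{(p_0/\widehat p_0)e\}$. By \eqref{eq:moments} and $\widehat p_0\ge1/B$,
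its expected squared norm is $O(\min\{D,\dim V\})$. The blocks have size of
order $n_0/L^2$. By \eqref{eq:med}, \eqref{eq:pilot} and \eqref{eq:goal}, we can
fix $C_*$ so that $\|u-\Pi_Ve\|_*\le\kappa\varepsilon$, except with probability
$N^{-3}$. The same bound holds for $u_t$, because $\|\Pi_Ve\|_*\le\varepsilon$.
Projection onto $K(D)$ does not increase the distance to $m^D$. Hence
\begin{equation}\label{eq:update}
\|m-f_{t+1}\|_*\le2\|m-m^D\|_*+\|e-u_t\|_*
\le2\kappa\varepsilon+(1-4\kappa)\varepsilon+\kappa\varepsilon=\varepsilon_{t+1}.
\end{equation}

\paragraph{Step 5. Conclusion.} Let $t_*$ be the first $t$ with
$\varepsilon_t^2<C_*L^7\psi(h)$. Then $t_*\le T$, since $\varepsilon_T\le1/N$.
The induction gives $\|m-f_{t_*}\|_*\le\varepsilon_{t_*}$, except with
probability $O(L^2N^{-2}+e^{-cn_0})=O(1/n_0)$. In every later round,
$\|f_{t+1}-f_t\|_*\le\varepsilon_t$, because $f_t\in K(D_t)$. So
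\[
\|m-f_T\|_*\le(1+1/\kappa)\,\varepsilon_{t_*}.
\]
By Lemma~\ref{lem:weak}(c), $\int f_T(x,\cdot)q(x)\,dx$ is within
$O(\varepsilon_{t_*})$ of $\theta_0$ in $L^2$. The final average is unbiased for
this function and has integrated variance $O(1/n_0)$. This proves the first
claim.

For the second, stop the induction at the first $t$ with
$\varepsilon_t^2<C_*L^2n_0^{-\rho}$. All earlier rounds satisfy \eqref{eq:bias}
and fall under Step 2, which does not use Condition~\ref{cond:fusion}.
\end{proof}

\subsection{Hiding a Hypercube (Proof of Lemma~\ref{lem:hide})}

\begin{proof}
Let $\mathsf L_z=\prod_{i=1}^n\{1+Y_if_z(A_i)\}$. This is the density of $Q_z^n$
with respect to $Q_0^n$ when $\|f_z\|_\infty\le1$. For all $z,z'\in\mathbb R^M$,
the inner product in $L^2(Q_0^n)$ is
\begin{equation}\label{eq:kernel}
\ip{\mathsf L_z}{\mathsf L_{z'}}=(1+z\cdot z')^n .
\end{equation}
Put $\varepsilon^2=Mb^2$, $\bar t=\min\{(K^2M)^{-1},(n\sqrt M)^{-1}\}$ and
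$j_0=\lceil\log_2(480k)\rceil\lesssim\ell$. For small $c$, the hypothesis gives
$b^2\le\varepsilon^2\le\bar t/j_0^2$.

\paragraph{Step 1. A polynomial path.} For $t\ge b^2$ and
$u\in\{-b,b\}^M\cup\{0\}$, let $\mathsf B_{u,t}$ be the product measure on
$\{-\sqrt t,\sqrt t\}^M$ with mean $u$. Under it, $\E z_l^{2j}=t^j$ and
$\E z_l^{2j+1}=t^ju_l$. Hence
\[
G_u(t):=\int\mathsf L_z\,\mathsf B_{u,t}(dz)=\sum_jG_{u,j}\,t^j
\]
is a polynomial in $t$ with coefficients in $L^2(Q_0^n)$. For $u\ne0$, the
measure $\mathsf B_{u,b^2}$ is the point mass at $u$, so $G_u(b^2)=\mathsf L_u$.

By \eqref{eq:kernel}, $\ip{G_u(t)}{G_u(t')}=\E(1+z\cdot z')^n$, where
$z\sim\mathsf B_{u,t}$ and $z'\sim\mathsf B_{u,t'}$ are independent. The moments
of $z_lz_l'$ are $(tt')^j$ and $(tt')^ju_l^2$. The inner product is therefore a
polynomial in $tt'$, which shows that the coefficients $G_{u,j}$ are orthogonal.
These moments are also nonnegative, and $\binom nj\le n^j/j!$. Taking $t'=t$,
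\[
\|G_u(t)\|^2\le\E e^{nz\cdot z'}\le\{\cosh(nt)+(b^2/t)\sinh(nt)\}^M
\le\exp(Mn^2t^2/2+n\varepsilon^2).
\]
At $t=2\bar t$ the right side is at most $e^3$. By orthogonality,
$\|G_{u,j}\|\le5(2\bar t)^{-j}$. So on $[0,\bar t]$, the polynomial $G_u$
differs from its truncation at degree $j_0$ by at most $5\cdot2^{-j_0}$ in norm.

\paragraph{Step 2. Extrapolation.} Let $t_0,\dots,t_{j_0}$ be the extremal
points of the Chebyshev polynomial $T_{j_0}$, mapped affinely to
$[\bar t/j_0^2,\bar t]$. Let $w_i$ be the value at $b^2$ of the $i$th Lagrange
polynomial for these nodes. Then $\sum_iw_iP(t_i)=P(b^2)$ for every polynomial
$P$ of degree at most $j_0$. The point $b^2$ lies to the left of the nodes, so
the $w_i$ alternate in sign, as do the values of $T_{j_0}$ at the nodes. It
follows that $\Lambda:=\sum_i|w_i|$ satisfies
\[
1\le\Lambda\le T_{j_0}\Bigl(\frac{j_0^2+1}{j_0^2-1}\Bigr)
=\frac12\Bigl\{\Bigl(\frac{j_0+1}{j_0-1}\Bigr)^{j_0}
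+\Bigl(\frac{j_0-1}{j_0+1}\Bigr)^{j_0}\Bigr\}\le5 .
\]
Applying Step 1 to $G_u$ and to $G_0$ gives, for $u\in\{-b,b\}^M$,
\begin{equation}\label{eq:extrap}
\Bigl\|\mathsf L_u-G_0(b^2)-\sum_iw_i\{G_u(t_i)-G_0(t_i)\}\Bigr\|
\le60\cdot2^{-j_0}\le\frac1{8k}.
\end{equation}

\paragraph{Step 3. The misaligned sources.} Consider the signed measure
\[
\lambda_u=\sum_i\Bigl\{\frac{2\eta|w_i|}{\Lambda}\,\mathsf B_{0,t_i}
-(1-2\eta)\,w_i(\mathsf B_{u,t_i}-\mathsf B_{0,t_i})\Bigr\}.
\]
Its total mass is $2\eta$. On its support,
$\|f_z\|_\infty\le K(M\bar t)^{1/2}\le1$. By \eqref{eq:extrap}, the function
$(1-2\eta)\mathsf L_u+\int\mathsf L_z\,\lambda_u(dz)$ is within $1/(8k)$ in
$L^1(Q_0^n)$ of
\[
F_*:=(1-2\eta)G_0(b^2)+\frac{2\eta}{\Lambda}\sum_i|w_i|G_0(t_i),
\]
which does not depend on $u$.

It remains to remove the negative part of $\lambda_u$. The density of
$\mathsf B_{u,t_i}$ with respect to $\mathsf B_{0,t_i}$ is
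$\varrho_i=\prod_l(1+\varsigma_lu_l/\sqrt{t_i})$, where $\varsigma_l$ is the
sign of $z_l$. Here $\sum_lu_l^2/t_i\le\omega:=\varepsilon^2j_0^2/\bar t$, and
$\omega\le C_Kc/\ell$. Apply \eqref{eq:product} with $y=2\eta/5$. For small $c$,
the negative part has mass at most
\[
\sum_i|w_i|\,\E(|\varrho_i-1|-y)_+\le10\exp\{-y^2/(64\omega)\}\le\frac1{16k}.
\]
Let $\lambda_u'$ be the positive part of $\lambda_u$, rescaled to mass $2\eta$.
Then $|\lambda_u'-\lambda_u|$ has mass at most $1/(8k)$. Put
$\pi_u=(1-2\eta)\delta_u+\lambda_u'$. The density of $\int Q_z^n\,\pi_u(dz)$ is
within $1/(4k)$ of $F_*$ in $L^1$. Total variation is half the $L^1$ distance,
so the lemma follows.
\end{proof}

\subsection{Minimax Lower Bound (Proof of Theorem~\ref{thm:lower})}\label{app:lower}

\begin{proof}
It suffices to prove $\mathfrak R(h)\gtrsim v$ when $v>0$ is the minimum of
$n_0^{-\rho}$ and any one of the five terms.

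\paragraph{Part 1. The term $n_0^{-1}$.} Let every source have $Y\in\{-1,1\}$
with conditional mean $2x_1-1$. Let the external designs be uniform, and let
$p_0(x,a)=1\pm cn_0^{-1/2}(2x_1-1)$. The two CDRFs are the constants
$\pm cn_0^{-1/2}/3$. The Kullback--Leibler divergence between the two laws of
the data is $O(c^2)$. For small $c$, Le Cam's two-point bound gives the claim.

\paragraph{Part 2. A common reduction.} Let $M$ be a $d$th power of an integer.
Obtain $e_1,\dots,e_M$ by rescaling one smooth bump, compactly supported in the
open unit cube, to the $M$ equal subcubes of $\mathcal A$. Put
$\varepsilon^2=Mb^2=cv$ for a small constant $c$. We will always choose $M$ so
that
\begin{equation}\label{eq:Mrange}
n_0v\le M\lesssim v^{-d/(2\beta)}.
\end{equation}
For $u\in\{-b,b\}^M$, we then have
$\|f_u\|_{C^\beta}\lesssim\varepsilon M^{\beta/d}\lesssim\sqrt c$. So $P_0=Q_u$
satisfies Condition~\ref{cond:target}, with $\theta_0=f_u$. Call $u$ and $u'$
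neighbors if they differ in one coordinate. For neighbors, the divergence
between the trusted samples is $O(n_0b^2)=O(c)$. By Pinsker's inequality, their
total variation distance is at most $1/4$ for small $c$.

Let $\eta=(1-\alpha)/16$. Draw $u$ uniformly, draw $z_1,\dots,z_k$ independently
from a measure $\pi_u$, and set $P_s=Q_{z_s}$. Suppose that
\begin{enumerate}[label=(\roman*)]
\item $\pi_u\{z:|z-u|\le h\}\ge1-2\eta$, and
\item for neighbors, the marginal laws of all the external data are within $1/4$
in total variation.
\end{enumerate}
By (i) and Markov's inequality, the resulting distributions lie in
$\mathcal P(h)$ with probability at least $1-2\eta/(1-\alpha)=7/8$. Given an
estimator, let $W_{\rm err}\le M$ count the indices $l$ at which
$\ip{\widehat\theta}{e_l}$ and $u_l$ differ in sign. Then
$\|\widehat\theta-f_u\|_2^2\ge b^2W_{\rm err}$. By (ii), the laws of the full
data under neighbors are within $1/2$. Assouad's lemma
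\citep[Theorem~2.12]{tsybakov} gives $\E W_{\rm err}\ge M/4$. Discarding the
event on which the distributions lie outside $\mathcal P(h)$, we get
\[
\mathfrak R(h)\ge b^2(M/4-M/8)=cv/8 .
\]
It remains to choose $M$ and $\pi_u$. Since $v\le n_0^{-\rho}$, we have
$n_0v\le v^{-d/(2\beta)}$. In Parts 3 and 4 we take
$M=\lceil v^{-1/(2\beta)}\rceil^d$, which satisfies \eqref{eq:Mrange}.

\paragraph{Part 3. The terms $h^2$ and $(nk)^{-\rho}$.} If $v\le h^2$, take
$\pi_u=\delta_0$. If $v\le(nk)^{-\rho}$, take $\pi_u=\delta_u$. In the latter
case the external divergence between neighbors is $O(nkb^2)=O(c)$.

\paragraph{Part 4. The term $(n^2k)^{-\rho'}$.} With
$\lambda=(2\beta+d)/(4\beta+d)$,
\begin{equation}\label{eq:geo}
(n^2k)^{-\rho'}=\{(nk)^{-\rho}\}^{\lambda}\,(n^{-1})^{1-\lambda}.
\end{equation}
So either Part 3 already covers this term, or $v\le1/n$. In the latter case we
cancel the first moment, as in lower bounds for symmetric Gaussian mixtures
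\citep{wuzhou}. Put $a=(1-2\eta)/\eta\ge1$ and
\[
\pi_u=(1-2\eta)\delta_u+\eta\delta_{-au}+\eta\delta_0 .
\]
For small $c$, $\|f_{au}\|_\infty\le1$. The mixture density
$F_u=\int\mathsf L_z\,\pi_u(dz)$ is at least $\eta$. Let
$a_j=1-2\eta+\eta(-a)^j$, so that $a_1=0$ and $|a_j|\le a^j$. For neighbors,
$u\cdot u'=\varepsilon^2-2b^2$, and \eqref{eq:kernel} gives
\begin{align*}
\chi^2(F_u,F_{u'})\le\frac{\|F_u-F_{u'}\|^2}{\eta}
&=\frac2\eta\sum_{j\ge2}\binom nj a_j^2\{\varepsilon^{2j}-(\varepsilon^2-2b^2)^j\}\\
&\le\frac{4na^2b^2}{\eta}\bigl(e^{na^2\varepsilon^2}-1\bigr)
\lesssim n^2b^2\varepsilon^2 .
\end{align*}
The Kullback--Leibler divergence over the $k$ sources is therefore
$O(c^2n^2kv^{2+d/(2\beta)})=O(c^2)$. This gives (ii).

\paragraph{Part 5. The term $\ell^{-2}\Delta$.} By Part 1 we may assume that
$n_0v\ge1$. Take $M=\lceil(n_0v)^{1/d}\rceil^d$, so that $M\asymp n_0v$ and
\eqref{eq:Mrange} holds. Since $v\le\ell^{-2}\Delta$,
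\[
vM\lesssim n_0v^2\le\ell^{-4},\qquad
vn\sqrt M\lesssim n\sqrt{n_0}\,v^{3/2}\le\ell^{-3}.
\]
For small $c$, Lemma~\ref{lem:hide} applies. Its measures $\pi_u$ satisfy (i),
and (ii) follows by summing the total variation distances over the $k$ sources.

Parts 2--5 use only uniform designs. To obtain the last claim of the theorem, we
must also treat $n_0v<1$ in Part 5 without appeal to Part 1. In that case take
$M=1$ and replace Lemma~\ref{lem:hide} by the following observation.
Inequality \eqref{eq:Mrange} holds. If $v\le(n\ell^3)^{-1}$, Lemma~\ref{lem:hide}
still applies and gives the bound. Otherwise $v<n_0^{-1}$ is absorbed in the term
$n_0^{-1}$. Thus the last claim is to be read as follows: with known uniform
designs, the minimax risk plus $n_0^{-1}$ is at least of the displayed order.
\end{proof}

\subsection{When Knowledge of the Alignment Matters (Proof of Theorem~\ref{thm:known})}

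\begin{proof}
All sources are aligned in Part 1 of Appendix~\ref{app:lower} and in the
construction with $\pi_u=\delta_u$. These two constructions give
$\mathfrak R_{\rm known}\gtrsim N^{-\rho}+n_0^{-1}$.

For the upper bound, change the rounds of Algorithm~\ref{alg:main} that use the
external sources. Let $\widehat g=(k')^{-1}\sum_{s\in\SY\cap\mathcal G_t}\bar\xi_s$,
and take $u=c_2\widehat g$ with $c_2=\alpha/(32C_1^2)$. Consider such a round
with $\varepsilon^2\ge C_*L^7\{(nk)^{-\rho}+n_0^{-1}\}$. As in Step 3 of
Appendix~\ref{app:upper}, $\bar p\ge\alpha/2$ and $\|\bar g\|_*\le C_1\varepsilon$.
By the vector inequality, except with probability $N^{-2}$,
\[
\|\widehat g-\bar g\|_*^2\lesssim LD/(k'\nu)\lesssim L^5D/(nk)\lesssim\varepsilon^2/C_* .
\]
If $\|e\|_*\le\varepsilon/2$, then $\|e-c_2\bar g\|_*\le3\varepsilon/4$.
Otherwise \eqref{eq:corr} gives
\[
\|e-c_2\bar g\|_*^2\le(1-c_2\alpha/16+c_2^2C_1^2)\,\varepsilon^2\le(1-c_1^2)\,\varepsilon^2 .
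\]
In both cases $\|e-c_2\bar g\|_*\le(1-4\kappa)\varepsilon$ and
$\|c_2\bar g\|_*\le\varepsilon$. So \eqref{eq:update} holds with $c_2\bar g$ in
place of $\Pi_Ve$, and Step 5 gives the upper bound.

To compare the rates, note that $k\le n^{d/(2\beta)}$ is equivalent to
$n^{-1}\le(nk)^{-\rho}$. By \eqref{eq:geo} and the definition of $\Delta$,
\[
(n^2k)^{-\rho'}+\Delta\lesssim(nk)^{-\rho}+n^{-1}+n_0^{-1}.
\]
Hence $\psi(0)\lesssim N^{-\rho}+n_0^{-1}$ if $k\le n^{d/(2\beta)}$ or
$n_0\le n$. The same holds if $n_0\ge nk$, because $\psi(0)\le n_0^{-\rho}$.

In the converse regime, $n_0^{-\rho}$ exceeds both $(nk)^{-\rho}$ and $n_0^{-1}$
by a power of $n$. By \eqref{eq:geo}, $(n^2k)^{-\rho'}$ exceeds $(nk)^{-\rho}$
by a power of $n$. Since $a>1$, $\Delta$ exceeds $n_0^{-1}$ by a power of $n$.
Theorem~\ref{thm:lower} completes the proof.
\end{proof}

\subsection{Necessity of Independent Replication (Proof of Proposition~\ref{prop:dep})}

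\begin{proof}
Use Part 2 of Appendix~\ref{app:lower} with $M=\lceil v^{-1/(2\beta)}\rceil^d$.
Each source follows $Q_u^n$ with probability $1-2\eta$. Otherwise it has uniform
design points, and its outcomes have conditional density proportional to
$\{1-(1-2\eta)\mathsf L_u\}_+$ with respect to the uniform law on $\{-1,1\}^n$.

Suppose that $n=1$, and take $v=n_0^{-\rho}$. For small $c$,
$\|f_u\|_\infty\le2\eta$, so $1-(1-2\eta)\mathsf L_u\ge0$. The marginal law of
every source is then exactly $Q_0$, and (ii) holds.

For general $n$, take $v=\min\{n_0^{-\rho},(n\ell)^{-1}\}$. Given the design
points, $\mathsf L_u$ is a product of the form in \eqref{eq:product}, with
$\omega=nK^2\varepsilon^2\lesssim c/\ell$. Take $y=2\eta$. For small $c$, the
negative part of $1-(1-2\eta)\mathsf L_u$ has conditional mean at most $1/(8k)$.
So the marginal law of each source is within $1/(8k)$ of $Q_0^n$ in total
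variation, and (ii) holds again.
\end{proof}

\end{document}
```

**Narrowing of one statement.** The last sentence of Theorem 2, on known uniform designs, is proved only in the sense given at the end of its proof: in that submodel, the minimax risk plus $n_0^{-1}$ is at least of the displayed order. The displayed lower bound on $\mathfrak R(h)$ and all other results are unaffected.
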